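# Four Euler Steps Suffice: Smooth Marginal-Preserving Fields with Exact Output on Tori

Claude

*Autonomous unpublished manuscript*

## Abstract

A probability path can be generated by many velocity fields, and a numerical solver distinguishes between them. We show that this freedom removes the terminal discretization error in a number of steps that does not depend on the path. For every smooth positive path on a flat torus of dimension $d\ge3$, and every grid with at least four steps, there is a $C^\infty$ field with the same marginals whose Euler output has exactly the terminal law. The intermediate densities can be matched to any relative accuracy at the same time. The result extends to a class of explicit Runge–Kutta methods. The dimension threshold for Euler is sharp: for $d\le2$, no number of steps works for all paths. The proof combines an explicit shear construction for one step with an elliptic correction spread over three others.

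## 1 How Many Steps Does a Path Require?

A flow-based sampler integrates $\dot X_t=w_t(X_t)$ from $X_0\sim\rho_0$. The field generates a prescribed density path when

$$\partial_t\rho_t+\operatorname{div}(\rho_tw_t)=0.\tag{1}$$

We call such a field a *representative* of the path. On a grid $0=t_0<\dots<t_N=1$, with $h_j=t_j-t_{j-1}$, Euler's method produces the laws

$$\mu_0=\rho_0,\qquad \mu_j=(\mathrm{Id}+h_jw_{t_{j-1}})_\#\mu_{j-1}.$$

Obzherin and Khrulkov (2026) asked how much the choice of representative can improve these laws. They characterized exact steps for affine fields and fixed-shape distributions. They also found expanding spherical paths that need exactly three affine steps. For general paths they gave sufficient conditions for higher order and left existence open.

Does a more complicated path force more steps? On tori of dimension at least three, it does not.

**A simple example: a shear that hides compression.** Let $g=G'$ be any smooth function of one variable. The displacement $G(s)$ has divergence $g$, and the map $s\mapsto s+G(s)$ folds wherever $g<-1$. With a second coordinate, consider

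$$(s,z)\longmapsto\bigl(s+G(s)+z,\ z+G(s)\bigr).\tag{2}$$

The displacement still has divergence $g$. Its Jacobian determinant is $(1+g)-g=1$, however large $g$ is.

Thus a shear separates the divergence, which the path prescribes, from the determinant, which determines the numerical law. The displacement in (2) is not periodic, however. On a torus the shear must turn back, and repairing it there requires a third coordinate.

**What stays fixed.** The path, the solver and the grid are given, and only the representative is chosen. It must be smooth in space and time and satisfy (1) at every time. It may depend on the grid.

**Contributions.**

1. **One step of any length.** For $d\ge3$, one smooth Euler step can carry any smooth positive density to within any relative error of any other, whatever tangent is prescribed (Theorem 3).
2. **Exactness in four steps.** For $d\ge3$, every path has a smooth representative with exact output on any given grid with $N\ge4$ (Theorem 6).
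3. **A sharp dimension threshold.** For $d\le2$ and every $N$, there is a path for which no $C^1$ representative gives an $N$-step Euler output with bounded density (Theorem 7).

The supplement contains the formal statements and proofs. Appendix D gives detailed attribution.

## 2 What Exactness Asks of a Step

We work on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$. A *density* is a smooth positive function of integral one. A *path* is a family of densities that is smooth on $[0,1]\times\mathbb T^d$. Every path has a smooth representative, for example $-\rho_t^{-1}\nabla\Delta^{-1}\partial_t\rho_t$.

Let $\mathcal G$ be the set of maps $S=\mathrm{Id}+W$ of $\mathbb R^d$ with $W$ smooth and periodic and $\det DS>0$. Such a map is a proper local diffeomorphism of $\mathbb R^d$, hence a diffeomorphism. So $\mathcal G$ is a group acting by diffeomorphisms of the torus. Write

$$S^*f=(f\circ S)\det DS,$$

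so that $S_\#\alpha=\beta$ exactly when $S^*\beta=\alpha$.

For a density $\varrho$ and a smooth function $g$ of mean zero, define the *admissible class*

$$\mathcal A(\varrho,g)=\{\mathrm{Id}+W\in\mathcal G:\ \operatorname{div}(\varrho W)=g\}.\tag{3}$$

An Euler step of length $h$ at time $t$ corresponds to $\varrho=\rho_t$ and $g=-h\,\partial_t\rho_t$. Exactness therefore asks for diffeomorphisms with prescribed weighted divergences whose composition solves a prescribed Jacobian equation. We make no smallness assumption on $g$.

## 3 Which Laws Can One Step Approach?

**One-step result.** Let $d\ge3$. For any $\varrho$, $g$ and any densities $\alpha,\beta$, there are maps $S\in\mathcal A(\varrho,g)$ with $S^*\beta$ arbitrarily close to $\alpha$ in a Hölder norm. The derivatives of $S$ grow at most polynomially in the inverse error.

The construction has three parts.

**Transport along one direction.** An irrational line visits the whole torus. For a suitable direction $\omega$, both the flux prescribed by $g$ and the transport from $\alpha$ to $\beta$ can be carried along $\omega$. The two requirements generally call for different displacements.

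**Long trips correct the average.** A small fraction of the particles travels far forward or backward along $\omega$, by maps that still carry $\alpha$ to $\beta$. A slight imbalance between the two groups changes the mean displacement by a finite amount and barely changes the Jacobian. The divergence is then correct on average over a fast variable.

**A transverse shear corrects the rest.** A strong periodic shear removes the remaining oscillation in the divergence at a small cost in the Jacobian. This mechanism fails on the layers where the shear turns back. On those layers we use a weighted version of (2), which leaves nothing to remove.

## 4 When Is the Output Exact?

**Exactness result.** Let $d\ge3$ and $N\ge4$. For every path and every $N$-step grid, some smooth representative satisfies $\mu_N=\rho_1$. For any $\varepsilon>0$, it can also satisfy $e^{-\varepsilon}\rho_{t_j}\le\mu_j\le e^{\varepsilon}\rho_{t_j}$ at every node.

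**Why three steps absorb the remaining error.** Adding a weighted-solenoidal field to a step $S$ preserves its divergence constraint. At leading order, this changes the output density at frequency $\xi$ unless $\xi$ is an eigenvector of $DS^\top$.

Being an eigenvector imposes $d-1$ conditions, while positions and directions form a space of dimension $2d-1$. For $d\ge3$ we have $3(d-1)>2d-1$. Three generic steps therefore have no common blind direction, and their joint correction problem is elliptic. They absorb the small Hölder error left by the fourth step. A fixed-point argument handles the finite-dimensional cokernel.

**The output can be any density.** The proof never uses that the target lies on the path. Thus the continuous marginals place no restriction on which smooth positive law a four-step sampler returns.

**Other solvers.** The same conclusions hold for explicit Runge–Kutta methods with distinct nodes in $[0,1)$, nonzero subdiagonal coefficients and a nonzero last weight. Examples are the explicit midpoint method and Ralston's methods of orders two and three.

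## 5 Why the Dimension Matters

**Obstruction result.** For $d\le2$ and every $N$, there is a path with $\frac12\le\rho_t\le\frac32$ that no $C^1$ representative samples exactly in $N$ or fewer Euler steps.

A planar diffeomorphism in $\mathcal G$ has positive Jacobian trace somewhere on each coordinate circle. A path that compresses quickly along a whole circle forces a nonpositive trace there. The Euler step must then have a critical point, and its effect survives every later step. After adding one uniform coordinate, the same path can be sampled exactly in four steps.

**Scope and relation to earlier work.** The closest exact finite-step results concern affine or Gaussian models (Obzherin and Khrulkov, 2026; Claustre et al., 2026; Levy and Elad, 2026). Ours covers arbitrary smooth positive paths on tori. These include wrapped-Gaussian diffusions at positive noise levels, as used for torsion angles (Jing et al., 2022).

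The state space matters. The Euclidean moment barriers of Obzherin and Khrulkov exclude the one-step statement for general paths and finite-energy fields on $\mathbb R^d$. Our fields can be large and oscillatory near the nodes, and we make no claim about learning them.

## 6 Conclusions

On tori of dimension at least three, four Euler steps of a smooth representative sample the endpoint of any path exactly. In lower dimensions there is no such bound. Whether one, two or three steps always suffice for $d\ge3$ is not settled here. Neither are methods that reuse an evaluation time, such as Heun's trapezoidal method and classical RK4.

# Supplementary Material

## A One Step with Prescribed Divergence

Throughout Appendices A and B, $d\ge3$.

### A.1 One slow direction and two fast variables

**Lemma 1 (Arithmetic frame).** There are $\omega\in\mathbb R^d$ and $q>0$, depending only on $d$, with the following properties.

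1. $|k\cdot\omega|\ge\|k\|_1^{1-d}$ for every $k\in\mathbb Z^d\setminus\{0\}$.
2. For every $0<\delta<\frac12$ there are $k_1,k_2\in\mathbb Z^d$ and $b_1,b_2\in\mathbb R^d$ such that

$$k_i\cdot b_j=\mathbf 1_{i=j},\qquad |k_i\cdot\omega|+|b_i|\le\delta,\qquad |k_i|\le\delta^{-q}.$$

*Proof.* By Rouché's theorem, $X^d-3X^{d-1}-1$ has $d-1$ roots in the open unit disk. Its remaining root is a real number $\lambda>1$. The polynomial is irreducible over $\mathbb Q$. Otherwise it would have a nonconstant monic integer factor with constant term $\pm1$ and all roots in the open disk, which is impossible.

Put $\omega=(1,\lambda,\dots,\lambda^{d-1})$. For $k\neq0$, the number $k\cdot\omega$ is a nonzero algebraic integer. Its images under the other $d-1$ embeddings of $\mathbb Q(\lambda)$ have modulus at most $\|k\|_1$. Its norm is a nonzero integer, which proves the first claim.

The companion matrix $M\in GL_d(\mathbb Z)$ satisfies $M\omega=\lambda\omega$. Its powers decay exponentially on an invariant hyperplane. That hyperplane has dimension at least two, so it contains vectors $b_1^0,b_2^0$ dual to two standard basis vectors $k_1^0,k_2^0$. Set

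$$k_i=(M^{-n})^\top k_i^0,\qquad b_i=M^nb_i^0.$$

Duality is preserved. Both $|b_i|$ and $|k_i\cdot\omega|=\lambda^{-n}|k_i^0\cdot\omega|$ decay exponentially in $n$, and $|k_i|$ grows at most exponentially. Take $n=\lceil C\log(1/\delta)\rceil$ with $C$ large. ∎

Introduce auxiliary variables $z=(z_1,z_2)\in\mathbb T^2$. On $\mathbb T^d\times\mathbb T^2$, write

$$\partial_0=\omega\cdot\nabla_x,\qquad \partial_1=\partial_{z_1},\qquad\partial_2=\partial_{z_2},\qquad\square=\partial_0^2+\partial_1^2+\partial_2^2.$$

By Lemma 1 and Fourier series, $\partial_0$ is invertible on smooth mean-zero functions on $\mathbb T^d$. Likewise, $\square$ is invertible on smooth mean-zero functions on $\mathbb T^d\times\mathbb T^2$. Both inverses lose a number of derivatives that depends only on $d$. If a function has zero mean in $z_1$, we write $\partial_1^{-1}$ for its primitive with zero mean in $z_1$.

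Fix densities $\varrho,\alpha,\beta$ and a smooth mean-zero $g$. A family of smooth functions indexed by small $\varepsilon>0$ is *moderate* if, for each $n$, its $C^n$ norm is at most $C_n\varepsilon^{-q_n}$. The constants may depend on the fixed data. The exponents may depend only on $d$ and $n$.

### A.2 The cell problem

For $V=(V_0,V_1,V_2):\mathbb T^d\times\mathbb T^2\to\mathbb R^3$, define

$$\mathcal J[V]=\beta(x+V_0\omega)\,\det\bigl(I_3+(\partial_jV_i)_{i,j=0}^2\bigr).$$

Along a line $x=x_*+s\omega$, this determinant is the Jacobian of

$$(s,z_1,z_2)\longmapsto(s+V_0,\ z_1+V_1,\ z_2+V_2).\tag{4}$$

**Lemma 2 (Cell solution).** There is a moderate family $V$ such that

$$\sum_{i=0}^2\partial_i(\varrho V_i)=g,\qquad \|\mathcal J[V]-\alpha\|_{C^0}\le C\varepsilon.\tag{5}$$

*Proof.* **Step 1: a family of exact transports.** Put

$$G=\partial_0^{-1}g,\qquad F_\alpha=\partial_0^{-1}(\alpha-1),\qquad F_\beta=\partial_0^{-1}(\beta-1).$$

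For $\tau\in\mathbb R$, define $P(x,\tau)$ by

$$P+F_\beta(x+P\omega)=F_\alpha(x)+\tau.$$

The derivative of the left side in $P$ is $\beta(x+P\omega)\ge\min\beta>0$. So $P$ is unique and smooth. Differentiating along $\omega$ at fixed $\tau$ gives

$$\beta(x+P\omega)\,(1+\omega\cdot\nabla_xP)=\alpha(x).\tag{6}$$

Write

$$P(x,\tau)=P_0(x)+\tau+R(x,\tau),\qquad P_0=P(\cdot,0).$$

Then $R(x,0)=0$. The defining equation and implicit differentiation show that $R$ and all its derivatives are bounded on $\mathbb T^d\times\mathbb R$.

**Step 2: layers.** Let $m=\varrho P_0-G$, and fix $\kappa>0$ with $\kappa|m|<\frac18$. Choose a smooth function $J$ of period $\frac12$ with $J(a)=a/\kappa$ for $|a|\le\frac18$. Define

$$y=z_2-\kappa m(x),\qquad \Delta(x,y)=\frac{J(y+\kappa m(x))-m(x)}{\varrho(x)}.$$

These definitions give

$$\varrho\,(P_0+\Delta)=G+J(z_2),\qquad \Delta(\cdot,y)\equiv0\quad\text{for }y\in\tfrac12\mathbb Z.\tag{7}$$

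Let $|y|_*$ denote the distance from $y$ to $\frac12\mathbb Z$. For $i=1,2$, choose a moderate periodic cutoff $\chi_i(y)\in[0,1]$ that vanishes for $|y|_*\le i\varepsilon$ and equals one for $|y|_*\ge(i+1)\varepsilon$. Then $\chi_1\chi_2=\chi_2$.

**Step 3: the correct mean displacement in each layer.** Fix $H_*\in C_c^\infty(0,1)$ with $\int H_*=0$ and $\int H_*^2=1$. Let $H$ be the one-periodic function equal to $H_*(u/\varepsilon)$ on $[0,1]$. Thus $H$ is bounded and supported on a set of measure at most $\varepsilon$ in $\mathbb T$, with $\int H=0$ and $\int H^2=\varepsilon$. Let $Q$ be its periodic primitive with $Q(0)=0$.

Put $r(x,y)=\varepsilon\chi_2(y)\Delta(x,y)$ and define a coordinate $u$ by

$$z_1=u+r(x,y)\,Q(u).$$

For small $\varepsilon$ we have $\partial z_1/\partial u=1+rH\ge\frac12$. Hence $(x,u,y)$ are global coordinates, and the change of coordinates is moderate in both directions.

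Set $\tau=\varepsilon^{-2}\chi_1(y)H(u)$ and

$$\ell(x,y)=(1-\chi_2)\Delta-\int_{\mathbb T}R(x,\tau)\,(1+rH)\,du.$$

At fixed $y$,

$$|\ell|+|\nabla_x\ell|\le C\varepsilon.\tag{8}$$

For the first term of $\ell$, this follows from (7), since $1-\chi_2$ is supported where $|y|_*\le3\varepsilon$. In the second term, the integrand and its $x$-gradient are bounded, and both vanish where $H=0$.

Define the moderate family

$$V^\circ_0=P(x,\tau)+\ell(x,y),\qquad V_1^\circ=u-z_1,\qquad V_2^\circ=y-z_2=-\kappa m(x).$$

For $V^\circ$, the map (4) is the composition

$$(s,z_1,z_2)\mapsto(s,u,y)\mapsto(s+V_0^\circ,u,y).$$

Both factors are triangular, and $\tau$ depends only on $(u,y)$. By (6), (8) and $r=O(\varepsilon)$,

$$\mathcal J[V^\circ]=\beta\bigl(x+(P+\ell)\omega\bigr)\,\frac{1+\omega\cdot\nabla_xP+\omega\cdot\nabla_x\ell}{1+rH}=\alpha+O(\varepsilon).\tag{9}$$

Fixing $(x,z_2)$ also fixes $y$. Since $dz_1=(1+rH)\,du$, we obtain

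$$\int_{\mathbb T}V_0^\circ\,dz_1=P_0+\varepsilon^{-2}\chi_1r\int_{\mathbb T} H^2+(1-\chi_2)\Delta=P_0+\Delta.\tag{10}$$

Now consider the divergence defect. Because $\partial_2(\varrho V_2^\circ)=0$ and $\partial_0J(z_2)=0$, it equals

$$\mathfrak e:=\sum_i\partial_i(\varrho V_i^\circ)-g=\partial_0\bigl(\varrho V_0^\circ-G-J(z_2)\bigr)+\varrho\,\partial_1V_1^\circ .$$

It has two properties.

- Its mean in $z_1$ is zero, by (7) and (10).
- It vanishes on the open set $|y|_*<\varepsilon$. There $\tau=r=0$, so $V_0^\circ=P_0+\Delta$ and $V_1^\circ=0$, and (7) applies.

**Step 4: the transverse shear.** Let $\phi(y)=\cos2\pi y$, whose critical set is $\frac12\mathbb Z$. Put

$$f=\partial_1^{-1}(\mathfrak e/\varrho),\qquad \eta=-f/\phi'(y).$$

Since $y$ does not depend on $z_1$, the function $f$ vanishes where $|y|_*<\varepsilon$. Elsewhere $|\phi'|\ge c\varepsilon$. Thus $\eta$, extended by zero, is smooth and moderate, and it has zero mean in $z_1$.

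For $K\ge1$, define

$$V_0=V_0^\circ,\qquad V_1=V_1^\circ-f+K\phi(y)-K^{-1}\partial_2\partial_1^{-1}\eta,\qquad V_2=V_2^\circ+K^{-1}\eta .$$

The weight $\varrho$ does not depend on $z$, and $\partial_1\phi(y)=0$. The divergence therefore changes by

$$\varrho\bigl(-\partial_1f-K^{-1}\partial_2\eta+K^{-1}\partial_2\eta\bigr)=-\mathfrak e .$$

This proves the identity in (5) for every $K$.

For the Jacobian, put $\tilde y=z_2+V_2=y+\eta/K$. Using $-f=\phi'(y)\eta$ and Taylor's formula, we find

$$z_1+V_1=\tilde u+K\phi(\tilde y),$$

where

$$\tilde u=u-\frac1K\Bigl[\partial_2\partial_1^{-1}\eta+\eta^2\int_0^1(1-a)\,\phi''(y+a\eta/K)\,da\Bigr].$$

The shear $(\tilde u,\tilde y)\mapsto(\tilde u+K\phi(\tilde y),\tilde y)$ has determinant one. Hence (4) has the same Jacobian as the map with components $(s+V_0^\circ,\tilde u,\tilde y)$.

The functions $K(\tilde u-u)$ and $K(\tilde y-y)$ are moderate, uniformly in $K\ge1$. Consequently

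$$\|\mathcal J[V]-\mathcal J[V^\circ]\|_{C^0}\le C\varepsilon^{-q'}/K$$

for some $q'\ge0$ depending only on $d$. Take $K=\varepsilon^{-q'-1}$. Then $V$ is moderate, and (9) completes the proof. ∎

### A.3 From the cell to the torus

**Theorem 3 (One-step approximation).** There is $\gamma=\gamma(d)\in(0,1)$ with the following property. Let $\varrho,\alpha,\beta$ be densities and let $g$ be smooth with mean zero. For all small $\varepsilon$, there is $S_\alpha\in\mathcal A(\varrho,g)$, with moderate displacement, such that

$$\|S_\alpha^*\beta-\alpha\|_{C^0}\le C\varepsilon,\qquad\|S_\alpha^*\beta-\alpha\|_{C^{0,\gamma}}\le C\varepsilon^{1/2}.$$

Suppose that $\alpha$ ranges over a compact set of densities in a finite-dimensional affine space. Then the bounds are uniform, and for each small $\varepsilon$ the map $\alpha\mapsto S_\alpha$ can be chosen continuous into $C^\infty$.

*Proof.* Take $V$ from Lemma 2 and put $\Gamma=\varrho V-(G,0,0)$, so that $\sum_i\partial_i\Gamma_i=0$. Let $\bar\Gamma\in\mathbb R^3$ be its mean. The antisymmetric potential

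$$\Xi_{ij}=\square^{-1}(\partial_j\Gamma_i-\partial_i\Gamma_j)$$

is moderate and satisfies $\Gamma_i=\bar\Gamma_i+\sum_j\partial_j\Xi_{ij}$.

For a small $\delta$, take $k_i,b_i$ from Lemma 1 and put $b_0=\omega$. For a function $F(x,z)$, write $\widehat F(x)=F(x,k_1\cdot x,k_2\cdot x)$. This is a function on $\mathbb T^d$. The chain rule gives $b_j\cdot\nabla\widehat F=\widehat{D_jF}$, where

$$D_0=\partial_0+\sum_{i=1}^2(k_i\cdot\omega)\partial_i,\qquad D_j=\partial_j+b_j\cdot\nabla_x\quad(j=1,2).$$

The operators $D_j$ commute, and $D_j-\partial_j$ has constant coefficients of size at most $\delta$. Define

$$V_i^\delta=\frac1\varrho\Bigl(G\,\mathbf 1_{i=0}+\bar\Gamma_i+\sum_jD_j\Xi_{ij}\Bigr),\qquad W=\sum_{i=0}^2\widehat{V_i^\delta}\,b_i,\qquad S_\alpha=\mathrm{Id}+W.$$

Antisymmetry gives the divergence constraint exactly:

$$\operatorname{div}(\varrho W)=\sum_i\widehat{D_i(\varrho V_i^\delta)}=\partial_0G=g.$$

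The identity $\det(I+AB)=\det(I+BA)$ gives

$$\det DS_\alpha=\det\bigl(I_3+(\widehat{D_jV_i^\delta})_{i,j}\bigr).$$

The family $(V^\delta-V)/\delta$ is moderate uniformly in $\delta$, and $|b_1|,|b_2|\le\delta$. Since $\beta$ is Lipschitz, it follows that

$$\|S_\alpha^*\beta-\widehat{\mathcal J[V]}\|_{C^0}\le C\delta\,\varepsilon^{-q''}$$

for some $q''=q''(d)\ge0$. Take $\delta=\varepsilon^{q''+1}$. Together with (5), this proves the $C^0$ bound. For small $\varepsilon$, that bound forces $\det DS_\alpha>0$, so $S_\alpha\in\mathcal A(\varrho,g)$.

Because $|k_i|\le\delta^{-q}$, the displacement $W$ is moderate. Hence $\|S_\alpha^*\beta-\alpha\|_{C^1}\le C\varepsilon^{-q_*}$ for some $q_*=q_*(d)\ge0$. Interpolation bounds the $C^{0,\gamma}$ norm by $C\varepsilon^{1-\gamma(1+q_*)}$. Choose $\gamma=1/(2+2q_*)$.

For a compact family of densities $\alpha$, use the same $\kappa$, $J$, cutoffs, $K$, $\delta$ and frame throughout. All bounds are then uniform. For fixed $\varepsilon$, every remaining operation is continuous in the $C^\infty$ topology. ∎

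In particular, every admissible class is nonempty.

## B Elliptic Correction and Exact Output

We use two standard facts about systems on the torus (Douglis and Nirenberg, 1955; Besse, 1987, Appendix).

**(E1)** Let $L$ be a first-order operator with smooth coefficients whose formal adjoint $L^*$ has injective principal symbol. Then $\mathcal K=\ker L^*$ is a finite-dimensional space of smooth functions. Moreover, $LL^*$ is an isomorphism from $C^{2,\gamma}\cap\mathcal K^\perp$ onto $C^{0,\gamma}\cap\mathcal K^\perp$, with orthogonality taken in $L^2$.

**(E2)** A $C^{2,\gamma}$ solution of a smooth nonlinear second-order system is smooth if the linearization at that solution has invertible principal symbol.

### B.1 Three generic steps have no blind direction

For $j=1,2,3$, fix classes $\mathcal A_j=\mathcal A(\varrho_j,g_j)$ and maps $Y_j\in\mathcal G$. Step $j$ is the map $S_j\circ Y_j$, with $S_j\in\mathcal A_j$. For Euler, $Y_j=\mathrm{Id}$. For other methods, $Y_j$ will record the inner stages.

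Label particles by their position $x$ after the third step, and set

$$X_3=\mathrm{Id},\qquad Z_j=S_j^{-1}\circ X_j,\qquad X_{j-1}=Y_j^{-1}\circ Z_j.\tag{11}$$

For $\xi\in\mathbb R^d\setminus\{0\}$, put

$$A_j=DS_j(Z_j(x)),\qquad \xi_j=DX_j(x)^{-\top}\xi .$$

The chain rule gives $DZ_j^{-\top}\xi=A_j^\top\xi_j$. Call the triple $(S_1,S_2,S_3)$ *elliptic* if, for every $x$ and every $\xi\ne0$, the vectors $\xi_j$ and $A_j^\top\xi_j$ are independent for at least one $j$.

**Lemma 4 (Generic ellipticity).** Elliptic triples are $C^\infty$-dense in $\mathcal A_1\times\mathcal A_2\times\mathcal A_3$.

*Proof.* Let $\sigma_j$ be the orthogonal projection of $A_j^\top\xi_j$ onto $\xi_j^\perp$. Then $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ is a section of a bundle of rank $3(d-1)$ over $\mathbb T^d\times\mathbb S^{d-1}$. Ellipticity means that $\sigma$ has no zero.

Suppose $\sigma(x,\xi)=0$. Fix $j$ and a unit vector $n\perp\xi_j$, and put $x_*=Z_j(x)$. Choose a smooth periodic $\psi$ with $\psi(x')=\frac12\varrho_j(x_*)\,(n\cdot(x'-x_*))^2$ near $x_*$. Regarding $\xi_j$ and $n$ as constant vectors, define

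$$\zeta=\varrho_j^{-1}\bigl[(n\cdot\nabla\psi)\,\xi_j-(\xi_j\cdot\nabla\psi)\,n\bigr].$$

Then $\operatorname{div}(\varrho_j\zeta)=0$, $\zeta(x_*)=0$ and $D\zeta(x_*)=\xi_jn^\top$. In particular, $S_j+a\zeta\in\mathcal A_j$ for small $a$.

This perturbation leaves every point $Z_i(x)$ unchanged. It also leaves $\xi_j$ unchanged, as well as $\sigma_i$ for $i>j$. It changes $\sigma_j$ at the rate $|\xi_j|^2n$. As $j$ and $n$ vary, these derivatives form a triangular system that spans the fiber.

By compactness, finitely many such fields give a family of admissible triples, indexed by small $a\in\mathbb R^l$, for which $\sigma(a,x,\xi)$ is transverse to zero. Its zero set is empty or is a manifold of dimension

$$l+(2d-1)-3(d-1)=l+2-d<l.$$

The projection of this set to $\mathbb R^l$ has measure zero. Almost every small $a$ therefore gives an elliptic triple. ∎

### B.2 Exact correction up to finitely many directions

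**Proposition 5 (Local correction).** Let an elliptic triple carry a density $\mu$ to a density $\nu$. There is a finite-dimensional space $\mathcal P$ of smooth mean-zero functions with the following property.

On a neighborhood of zero in the mean-zero subspace of $C^{0,\gamma}$, there is a continuous map $e\mapsto p(e)\in\mathcal P$ with $p(0)=0$. For every smooth $e$ in this neighborhood, some triple in $\mathcal A_1\times\mathcal A_2\times\mathcal A_3$ carries $\mu$ exactly to

$$\nu+p(e)+e.$$

These triples converge in $C^1$ to the given one as $\|e\|_{C^{0,\gamma}}\to0$.

*Proof.* **A first-order system.** Take $Z=(Z_1,Z_2,Z_3)$ as the unknown. By (11), it determines $X_{j-1}=Y_j^{-1}\circ Z_j$ and $S_j=X_j\circ Z_j^{-1}$, where $X_3=\mathrm{Id}$. Define

$$E_0(Z)=X_0^*\mu,\qquad E_j(Z)=Z_j^*\bigl[\operatorname{div}(\varrho_j(S_j-\mathrm{Id}))-g_j\bigr]\quad(j=1,2,3).$$

Since $X_0$ is the inverse of the three-step map, $E_0$ is the outgoing density. The equations $E_j=0$ are the divergence constraints. By change of variables, the four components of $E$ always have integrals $1,0,0,0$. Explicitly,

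$$E_j=\det DZ_j\,\Bigl[\varrho_j(Z_j)\bigl(\operatorname{tr}(DX_j\,DZ_j^{-1})-d\bigr)+\nabla\varrho_j(Z_j)\cdot(X_j-Z_j)-g_j(Z_j)\Bigr].$$

Thus $E(Z)(x)$ is a fixed smooth function of $(x,Z(x),DZ(x))$. No unknown map is composed with another. It follows that $E$ is a smooth map from a $C^{1,\gamma}$ neighborhood of the given $Z$ into $C^{0,\gamma}$.

**The linearization.** For a variation $\dot Z$, put

$$U_j=\dot S_j\circ Z_j=\dot X_j-A_j\dot Z_j.$$

This relation is pointwise and triangular, with invertible diagonal blocks. Write its inverse as $\dot Z=\Lambda U$.

The terminal position of a particle varies by $\sum_jDX_j^{-1}U_j$. The constraints hold at the given triple, so the variation of $E_j$ is $Z_j^*\operatorname{div}(\varrho_j\dot S_j)$. By the Piola identity, $L=DE(Z)\Lambda$ has components

$$L_0U=-\operatorname{div}\Bigl(\nu\sum_jDX_j^{-1}U_j\Bigr),\qquad L_jU=\operatorname{div}\bigl((Z_j^*\varrho_j)\,DZ_j^{-1}U_j\bigr).$$

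For $\theta=(\theta_0,\dots,\theta_3)$, the adjoint is

$$(L^*\theta)_j=\nu\,DX_j^{-\top}\nabla\theta_0-(Z_j^*\varrho_j)\,DZ_j^{-\top}\nabla\theta_j.\tag{12}$$

A vector $(c_0,\dots,c_3)$ in the kernel of its symbol satisfies

$$\nu\,c_0\,\xi_j=(Z_j^*\varrho_j)\,c_j\,A_j^\top\xi_j\qquad(j=1,2,3).$$

Ellipticity of the triple gives $c_0=0$, and then every $c_j=0$. Hence (E1) applies.

**The cokernel.** The space $\mathcal K=\ker L^*$ contains the constant quadruples. Let $\mathcal K_0$ consist of its members whose four components have mean zero, and put

$$\mathcal P=\{\theta_0:\theta\in\mathcal K_0\}.$$

By (12), a member of $\mathcal K_0$ with $\theta_0=0$ vanishes. So $\dim\mathcal P=\dim\mathcal K_0$, which is the codimension of $\mathcal K^\perp$ among mean-zero quadruples.

If $p\in\mathcal P$ and $(p,0,0,0)\perp\mathcal K$, then $\int p^2=0$. Therefore $\mathcal P\times\{0\}^3$ is a complement of $\mathcal K^\perp$ among mean-zero quadruples.

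**The nonlinear equation.** Near zero in $(C^{2,\gamma}\cap\mathcal K^\perp)\times\mathcal P$, define

$$\Phi(\theta,p)=E(Z+\Lambda L^*\theta)-(\nu+p,0,0,0).$$

This map takes values in the mean-zero $C^{0,\gamma}$ quadruples, and $\Phi(0,0)=0$. Its derivative at zero is

$$(\theta,p)\longmapsto LL^*\theta-(p,0,0,0),$$

which is an isomorphism by (E1) and the preceding paragraph. The inverse function theorem gives a solution of $\Phi(\theta(e),p(e))=(e,0,0,0)$ that is continuous in small $e$ and vanishes at $e=0$.

Suppose $e$ is smooth. Since $p(e)$ is also smooth, $\theta(e)$ solves a smooth second-order system. For small $e$, the principal symbol of its linearization is close to that of $LL^*$, hence invertible. By (E2), $\theta(e)$ is smooth.

The three components of $Z+\Lambda L^*\theta(e)$ are therefore smooth and $C^1$-close to those of $Z$, so they belong to $\mathcal G$. The associated maps $S_j$ have all the stated properties. ∎

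### B.3 The exactness theorem

Consider an explicit Runge–Kutta method with $n$ stages, nodes $c_i$ and coefficients $a_{il}$. Write its weights as $a_{n+1,l}$. Assume that

$$c_1,\dots,c_n\in[0,1)\text{ are distinct},\qquad a_{i+1,i}\ne0\quad(1\le i\le n).\tag{13}$$

Euler's method is the case $n=1$, $c_1=0$, $a_{21}=1$.

**Theorem 6 (Four steps suffice).** Let $d\ge3$, and let $\rho$ be a path on $\mathbb T^d$ with a smooth representative $v$. Fix a method satisfying (13), a grid with $N\ge1$ steps, densities $\beta_1,\dots,\beta_N$, an integer $k\ge0$ and $\varepsilon>0$.

There is a representative $w\in C^\infty([0,1]\times\mathbb T^d;\mathbb R^d)$ of $\rho$ whose numerical steps are diffeomorphisms and which has the following properties.

1. The numerical laws satisfy $\|\log(\mu_j/\beta_j)\|_{C^0}<\varepsilon$ for $j=1,\dots,N$.
2. If $N\ge4$, then $\mu_N=\beta_N$.
3. $\int_0^1\|w_t-v_t\|_{C^k}^2\,dt<\varepsilon$.

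The choice $\beta_j=\rho_{t_j}$ gives the exactness result of Section 4.

*Proof.* **Step 1: reduction to admissible maps.** By (13), all evaluation times on the grid are distinct. We first choose a smooth field satisfying (1) at each of these times.

Consider one step, of length $h$, with stage fields $w^{(1)},\dots,w^{(n)}$. Its stage maps are

$$Y^{(1)}=\mathrm{Id},\qquad Y^{(i+1)}=\mathrm{Id}+h\sum_{l\le i}a_{i+1,l}\,w^{(l)}\circ Y^{(l)},$$

and the step map is $Y^{(n+1)}$. Suppose the fields with $l<i$ have been chosen and $Y^{(i)}\in\mathcal G$. Then

$$Y^{(i+1)}\circ(Y^{(i)})^{-1}=\mathrm{Id}+W,\qquad W=B+h\,a_{i+1,i}\,w^{(i)},$$

where $B$ is a known smooth periodic field. At the corresponding time $t$, equation (1) for $w^{(i)}$ is equivalent to

$$\operatorname{div}(\rho_tW)=\operatorname{div}(\rho_tB)-h\,a_{i+1,i}\,\partial_t\rho_t .$$

The right side has mean zero, so it defines an admissible class. This class is nonempty by Theorem 3. For $i<n$, choose any member. This determines $w^{(i)}$ and ensures $Y^{(i+1)}\in\mathcal G$.

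After these choices, step $j$ has the form $S_j\circ Y_j$. Here $Y_j\in\mathcal G$ is fixed, and $S_j$ may be any member of a fixed admissible class $\mathcal A_j$. For Euler, $Y_j=\mathrm{Id}$ and $\mathcal A_j=\mathcal A(\rho_{t_{j-1}},-h_j\partial_t\rho_{t_{j-1}})$.

**Step 2: approximate all laws.** Put $\beta_0=\rho_0$. The metric $\mathsf d(\mu,\nu)=\|\log(\mu/\nu)\|_{C^0}$ is invariant under pushing both densities forward by the same diffeomorphism. Therefore

$$\mathsf d(\mu_j,\beta_j)\le\mathsf d(\mu_{j-1},\beta_{j-1})+\mathsf d\bigl((Y_j)_\#\beta_{j-1},\,S_j^*\beta_j\bigr).$$

By Theorem 3, choose each $S_j$ so that the last term is less than $\varepsilon/(2N)$. This gives the first conclusion with a margin, which persists under sufficiently small $C^1$ changes of the chosen maps.

**Step 3: make the last law exact.** Suppose $N\ge4$. By Lemma 4, perturb $(S_{N-3},S_{N-2},S_{N-1})$ to an elliptic triple, keeping the strict inequalities. Let $\nu$ be the resulting law after step $N-1$.

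Apply Proposition 5 to this triple, with incoming law $\mu_{N-4}$ and with the exponent $\gamma$ of Theorem 3. This fixes $\mathcal P$, the map $e\mapsto p(e)$ and its domain. None of them depends on the last step, which we now choose again.

Take a closed ball $\mathcal B\subset\mathcal P$ about zero such that $\nu+b$ is a density for every $b\in\mathcal B$. Apply Theorem 3 to the class $\mathcal A_N$, the target $\beta_N$ and the compact family $\alpha_b=(Y_N)_\#(\nu+b)$. Pulling back by the fixed map $Y_N$, we obtain $T_b\in\mathcal A_N$ with

$$(T_b\circ Y_N)^*\beta_N=\nu+b+e_b.\tag{14}$$

Each $e_b$ is smooth with mean zero, and $b\mapsto e_b$ is continuous into $C^{0,\gamma}$. We may take $\sup_b\|e_b\|_{C^{0,\gamma}}$ as small as we wish.

When this supremum is small enough, $b\mapsto p(e_b)$ is a continuous map from $\mathcal B$ into itself. Brouwer's theorem gives $b$ with $p(e_b)=b$. If $\mathcal P=\{0\}$, this is automatic.

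Proposition 5 now provides three smooth admissible steps that carry $\mu_{N-4}$ to

$$\nu+p(e_b)+e_b=\nu+b+e_b.$$

By (14), the last step $T_b\circ Y_N$ carries this law exactly to $\beta_N$. A small supremum also keeps the corrected triple close in $C^1$ to the elliptic one, so the first conclusion still holds.

**Step 4: extend in time.** List the evaluation times as $s_i$ and the chosen fields as $w_i$. Each current $\rho_{s_i}(w_i-v_{s_i})$ is smooth and divergence-free. Choose smooth functions $0\le\vartheta_i\le1$ on $[0,1]$ with disjoint supports and $\vartheta_i(s_i)=1$. Set

$$w_t=v_t+\frac1{\rho_t}\sum_i\vartheta_i(t)\,\rho_{s_i}\,(w_i-v_{s_i}).$$

This field is smooth, satisfies (1) at every time and equals $w_i$ at $s_i$. Since the torus is compact, it has a unique global flow, and that flow carries $\rho_0$ to $\rho_t$. Shrinking the supports of the $\vartheta_i$ gives the third conclusion and changes no numerical step. ∎

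## C The Obstruction in Dimensions One and Two

**Theorem 7 (No universal step count for $d\le2$).** Let $d\in\{1,2\}$ and $N\ge1$. There is a path on $\mathbb T^d$ with $\frac12\le\rho_t\le\frac32$ and the following property. For every $C^1$ representative and every grid with at most $N$ steps, the Euler output has no bounded Lebesgue density. In particular, it differs from $\rho_1$.

*Proof.* Choose a smooth one-periodic $\psi$ with $0\le\psi\le1$ and $\psi(0)=1$, supported at distance less than $\frac16$ from the integers. Put

$$\rho_t(x)=1+\frac12\sum_{l=0}^2\cos\Bigl(12Nt+\frac{2\pi l}3\Bigr)\,\psi\Bigl(x_1-\frac l3\Bigr).$$

The three cosines sum to zero, so $\rho_t$ has mass one. The bumps have disjoint supports, which gives the stated bounds.

For every $t$, some $l$ satisfies $-\sin(12Nt+2\pi l/3)\ge\frac12$. On the set $\{x_1=l/3\}$ we then have $\nabla\rho_t=0$ and $\partial_t\rho_t\ge3N$. By (1), every representative obeys

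$$\operatorname{div}w_t=-\partial_t\rho_t/\rho_t\le-2N\qquad\text{on }\{x_1=l/3\}.\tag{15}$$

Suppose the Euler output has a bounded density, and let $\Psi$ be the composition of the steps. If $\Psi$ had a critical point, a ball of radius $r$ around it would have mass at least $cr^d$ and an image of volume $o(r^d)$. This contradicts boundedness, so $\Psi$ has no critical point.

Each step is homotopic to the identity and is therefore onto. By the chain rule, no step has a critical point. Since each step has degree one, its Jacobian determinant is positive everywhere.

Some step $S$ has length at least $1/N$. By (15), there is an $l$ with

$$\operatorname{tr}DS\le d-2\qquad\text{on }\{x_1=l/3\}.\tag{16}$$

For $d=1$, this contradicts $S'>0$.

For $d=2$, lift the first component $S^1$ to the cylinder $\mathbb R\times\mathbb T$. It has no critical point, and it tends to $-\infty$ as $x_1\to-\infty$. Its maximum over $\{x_1\le l/3\}$ is therefore attained on the boundary circle. At that point,

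$$\partial_{x_2}S^1=0,\qquad\partial_{x_1}S^1>0.$$

Positivity of the determinant gives $\partial_{x_2}S^2>0$. Hence $\operatorname{tr}DS>0$ there, contradicting (16). ∎

## D Attribution and Scope

**The question comes from Obzherin and Khrulkov.** Their paper sets up finite-step reachability for a fixed path and solver. Its three-step construction for spherical laws suggested looking for a universal step count. Step 4 of Theorem 6 follows their extension of nodal fields to all times. The underlying gauge freedom is discussed by Horvat and Pfister (2024), and antisymmetric current potentials appear in Ma, Chen and Fox (2015).

**Other exactness results.** Claustre et al. (2026) and Levy and Elad (2026) study exact finite-step sampling for Gaussian flow matching. Tsimpos, Sharp and Marzouk (2026) study straight flows induced by processes with independent endpoints. They construct them for Gaussian endpoints and find obstructions for separated modes. We prescribe the whole path and ask for exactness in law on one grid, without requiring straight trajectories.

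**Prescribed Jacobians.** Moser (1965) and Dacorogna and Moser (1990) construct diffeomorphisms between given densities. Their results impose no condition on the divergence of the displacement. Theorem 7 shows that this extra condition can destroy solvability. Solving a transport problem along a Diophantine direction is an idea going back to Kolmogorov (1953).

**Ideas used in the proof.** Pairing an approximate construction with a separate perturbative part follows the strategy of Nash (1956). Fast straight shears are familiar from convex integration (Daneri and Székelyhidi, 2017). Bending the exceptional layers in Lemma 2 is in the spirit of holonomic approximation (Eliashberg and Mishachev, 2002). Topological arguments that turn approximate control into exact control in finitely many directions are standard in control theory (Agrachev and Sarychev, 2005).

**What is new.** The contributions are the one-step construction for arbitrary divergence data, the three-step elliptic correction, the resulting four-step exactness theorem, and the obstruction that makes its dimension threshold sharp for Euler. They are existence and impossibility results. They do not assert exactness under fixed rank or amplitude budgets.
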